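# Dualization of Total Generalized Variation with Vanishing Weights in the Plane: a Sharp Logarithmic Condition and Smooth Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dualization of weighted Total Generalized Variation (TGV) is known for continuous weights that are bounded away from zero. For planar domains, we determine how far this lower bound can be relaxed in terms of the size of sublevel sets. Let $h(t)$ be the one-dimensional Hausdorff content of the set where the smaller weight is at most $t$. Suppose that the weights are continuous, positive on the boundary, and satisfy $\int_0^1\log^+(1/h(t))\,dt=\infty$. Then the denoising problem has no duality gap, and its solution is stable under perturbations of the weights. Conversely, every positive nondecreasing bound on $h$ with finite integral is met by a weight with a single zero for which both conclusions fail. Smoothness is no remedy. Stability fails for a $C^\infty$ weight with a single zero. A duality gap occurs for a $C^\infty$ weight with a single boundary zero, and, for every finite $k$, for a $C^k$ weight with a single interior zero. For Total Variation a single zero is always harmless.

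## 1. Introduction

This work is concerned with the image denoising problem

$$
\text{minimize}\quad \frac12\int_\Omega (u-f)^2dx+\mathrm{TGV}^2_\alpha(u)\quad\text{over }u\in L^2(\Omega),\tag{1.1}
$$

in which the weighted second-order Total Generalized Variation is

$$
\mathrm{TGV}^2_\alpha(u)=\sup\Big\{\int_\Omega u\operatorname{div}^2\phi\,dx:\ \phi\in C_c^\infty(\Omega,\mathcal S^{2\times2}),\ |\phi|\le\alpha_0,\ |\operatorname{div}\phi|\le\alpha_1\Big\}.\tag{1.2}
$$

The domain $\Omega\subset\mathbb R^2$ is bounded, connected and Lipschitz, $\mathcal S^{2\times2}$ stands for the symmetric matrices, and $|\cdot|$ is the Euclidean or Frobenius norm. A *weight* is a pair $\alpha=(\alpha_0,\alpha_1)$ of nonnegative functions in $C(\overline\Omega)$. We call it *positive* if $\alpha_*:=\min(\alpha_0,\alpha_1)$ has no zero in $\overline\Omega$.

TGV was introduced in [3] with scalar parameters. Hintermüller, Papafitsoros, Rautenberg and Sun [12] dualized (1.1) for positive weights. On this basis they built a bilevel method that selects $\alpha$ automatically, subject to a positive lower bound. Since the selected weights drop where the image has fine detail, one would like to know whether that bound is needed.

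For Total Variation (TV), vanishing weights are an established tool. They allow exact recovery of piecewise constant signals [11], and the dualization in [10] covers nonnegative weights. Degeneracy at the boundary is studied in [9]. The higher-order theory known to us works with a highest-order weight that is bounded away from zero [8, 12, 15].

We measure degeneracy by

$$
h_\alpha(t)=\inf\Big\{\sum_j r_j:\ \{x\in\overline\Omega:\alpha_*(x)\le t\}\subset\bigcup_jB(x_j,r_j)\Big\}.
$$

The hypothesis of [12] says that $h_\alpha(t)=0$ for small $t$. For weights that are positive on $\partial\Omega$, Theorem 3.2 replaces it by

$$
\int_0^1\log^+\frac1{h_\alpha(t)}\,dt=\infty.\tag{1.3}
$$

Our main result, Theorem 4.1, shows that no weaker condition on the size of $h_\alpha$ suffices. For instance, near an isolated interior zero $x_0$, the bound $\alpha_*(x)\ge c\,\big|\log|x-x_0|\big|^{-\kappa}$ guarantees dualization for $\kappa\le1$, and does not for any $\kappa>1$.

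In our examples the datum is smooth, and the primal optimal value is an arbitrarily small fraction of the predual one. Moreover, the solution map defined on positive weights has no continuous extension to $\alpha$. This second defect remains however (1.2) is redefined for vanishing weights. Theorem 4.2 produces it with a $C^\infty$ weight. It also produces the duality gap with a $C^\infty$ weight when the zero is on the boundary, and with any finite smoothness when the zero is inside.

The closest precedent is Zhikov's weighted Sobolev space in which smooth functions are not dense [17]; see also [6]. His weight degenerates logarithmically at one point, with the same range $\kappa>1$. The idea of detecting a gap by a divergence-free field with a flux through that point is also his. However, his energy is scalar and quadratic, and his weight is unbounded. The non-density examples of [13] use discontinuous bounds. For TV with a continuous weight and a single zero, truncation excludes a gap (Remark 4.5). Our examples rely on the symmetrized gradient, for which truncation is unavailable; compare [14] for second-order Sobolev spaces. They come from an infinite truss in which forces decay, velocities grow, and a fixed amount of work is delivered to one point.

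### The structure of the paper

Section 2 collects the facts used from [12]. Dualization under (1.3) is proved in Section 3, and the counterexamples are built in Section 4. An extension lemma is proved in Appendix A.

## 2. The primal and predual forms of the problem

Let $H_0(\operatorname{div}^2;\Omega)$ be the closure of $C_c^\infty(\Omega,\mathcal S^{2\times2})$ with respect to the $L^2$ norms of $p$, $\operatorname{div}p$ and $\operatorname{div}^2p$. A field $p$ in this space is *admissible* if $|p|\le\alpha_0$ and $|\operatorname{div}p|\le\alpha_1$ a.e. Put $Z=\{\alpha_*=0\}$. We denote by

$$
C^\circ_\alpha\subset C_\alpha\subset K_\alpha
$$

the sets of all $\operatorname{div}^2p$ with $p$ admissible and lying in $C_c^\infty(\Omega\setminus Z)$, $C_c^\infty(\Omega)$ and $H_0(\operatorname{div}^2;\Omega)$, respectively. Closures of these sets, and the norm $\|\cdot\|$, refer to $L^2(\Omega)$. With $\mathcal E$ the symmetrized gradient, let

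$$
J_\alpha(u,w;U)=\int_U\alpha_1\,d|Du-w|+\int_U\alpha_0\,d|\mathcal Ew|.
$$

**Proposition 2.1** ([12, Propositions 2.1 and 2.2]). *If $\alpha$ is positive, then $\overline{C_\alpha}=K_\alpha$, and $\mathrm{TGV}^2_\alpha(u)=\min_{w\in\mathrm{BD}(\Omega)}J_\alpha(u,w;\Omega)$ for $u\in\mathrm{BV}(\Omega)$.*

Applying this to $\alpha+\delta:=(\alpha_0+\delta,\alpha_1+\delta)$ and letting $\delta\to0$ gives, for every weight,

$$
\int_\Omega uv\,dx\le J_\alpha(u,w;\Omega)\qquad\text{for }v\in K_\alpha,\ u\in\mathrm{BV}(\Omega),\ w\in\mathrm{BD}(\Omega).\tag{2.1}
$$

Weak compactness in $H_0(\operatorname{div}^2;\Omega)$ shows that

$$
\beta^j\to\alpha\text{ uniformly},\quad v_j\in K_{\beta^j},\quad v_j\rightharpoonup v\quad\Longrightarrow\quad v\in K_\alpha.\tag{2.2}
$$

In particular $K_\alpha$ is closed.

Let $u_\alpha$ be the solution of (1.1) and $P_\alpha(f)$ its optimal value. Write $\Pi$ for the $L^2$ projection. Since (1.2) is the support function of $C_\alpha$, Moreau's decomposition gives

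$$
u_\alpha=f-\Pi_{\overline{C_\alpha}}f,\qquad P_\alpha(f)=\tfrac12\|f\|^2-\tfrac12\|u_\alpha\|^2.\tag{2.3}
$$

The predual problem of [12], written as a maximization, has the value

$$
D_\alpha(f)=\max_{v\in K_\alpha}\Big(\int_\Omega fv\,dx-\tfrac12\|v\|^2\Big)=\tfrac12\|f\|^2-\tfrac12\|f-\Pi_{K_\alpha}f\|^2.\tag{2.4}
$$

Thus $P_\alpha=D_\alpha$ whenever $\overline{C_\alpha}=K_\alpha$.

We also use the following facts from [16, Chapter II] and [2]. A distribution $w$ whose symmetrized gradient is a Radon measure belongs to $\mathrm{BD}_{\rm loc}$. If this measure is finite on $\Omega$, then $w\in\mathrm{BD}(\Omega)$. The same holds for the gradient and BV.

## 3. Dualization under a logarithmic condition

For a pair $(u,w)$ we write $\mu=|Du-w|+|\mathcal Ew|$. The *size* of a finite family of closed discs is the sum of their radii. The following lemma extends $(u,w)$ across such a family. Its proof is in Appendix A.

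**Lemma 3.1.** *There are absolute constants $\kappa,C\ge1$ with the following property. Let $A$ be the union of a family of size $\Sigma\le1/\kappa$. There is an open set $O\supset A$, lying within distance $\kappa\Sigma$ of $A$ and covered by a family of size at most $\kappa\Sigma$, for which the following holds.*

*Suppose that $\overline O\subset\Omega$ and that $Z\subset A$ is compact. Let $u\in L^2(\Omega)\cap\mathrm{BV}_{\rm loc}(\Omega\setminus Z)$ and $w\in\mathrm{BD}_{\rm loc}(\Omega\setminus Z)$ satisfy $\mu(\Omega\setminus A)<\infty$. Then there are $\tilde u\in\mathrm{BV}(\Omega)$ and $\tilde w\in\mathrm{BD}(\Omega)$, with associated measure $\tilde\mu$, such that $(\tilde u,\tilde w)$ and its derivatives agree with $(u,w)$ and its derivatives on $\Omega\setminus O$, and*

$$
\tilde\mu(O)\le C\mu(O\setminus A),\qquad \|\tilde u\|_{L^2(O)}\le C\|u\|_{L^2(O)}+C\mu(O\setminus A).
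$$

**Theorem 3.2.** *Let $\alpha$ be a weight with $\alpha_*>0$ on $\partial\Omega$ that satisfies (1.3). Then:*

1. *$\overline{C_\alpha^\circ}=\overline{C_\alpha}=K_\alpha$. Hence $P_\alpha(f)=D_\alpha(f)$ for all $f\in L^2(\Omega)$.*
2. *If $u\in L^2(\Omega)$ and $\mathrm{TGV}_\alpha^2(u)<\infty$, then $\mathrm{TGV}_\alpha^2(u)$ is the minimum of $J_\alpha(u,w;\Omega\setminus Z)$ over $w\in\mathrm{BD}_{\rm loc}(\Omega\setminus Z)$.*
3. *For every $f\in L^2(\Omega)$, $u_\beta\to u_\alpha$ in $L^2(\Omega)$ as the weight $\beta$ tends uniformly to $\alpha$.*

*Proof.* If $Z=\emptyset$, the first two assertions follow from Proposition 2.1. In Steps 1 and 2 we therefore assume $Z\neq\emptyset$. Put $U=\Omega\setminus Z$.

*Step 1: a local representation.* Suppose that $T:=\sup_{v\in C^\circ_\alpha}\int uv\,dx$ is finite. For $\phi\in C_c^\infty(U,\mathcal S^{2\times2})$,

$$
\int u\operatorname{div}^2\phi\,dx\le T\max\big(\|\phi/\alpha_0\|_\infty,\ \|\operatorname{div}\phi/\alpha_1\|_\infty\big).
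$$

The Hahn–Banach and Riesz theorems give Radon measures $\mu_0,\mu_1$ on $U$ with

$$
\int u\operatorname{div}^2\phi\,dx=\int\phi:d\mu_0-\int\operatorname{div}\phi\cdot d\mu_1,\qquad \int_U\alpha_0\,d|\mu_0|+\int_U\alpha_1\,d|\mu_1|\le T.
$$

The distribution $w=Du-\mu_1$ satisfies $\mathcal Ew=\mu_0$. Hence $w\in\mathrm{BD}_{\rm loc}(U)$, $u\in\mathrm{BV}_{\rm loc}(U)$ and $J_\alpha(u,w;U)\le T$.

*Step 2: removal of $Z$.* Let $u\in L^2(\Omega)\cap\mathrm{BV}_{\rm loc}(U)$ and $w\in\mathrm{BD}_{\rm loc}(U)$ be any pair with $J:=J_\alpha(u,w;U)<\infty$. We claim that

$$
\int uv\,dx\le J\qquad\text{for all }v\in K_\alpha.\tag{3.1}
$$

The function $h_\alpha$ is nondecreasing. It is positive for $t>0$ because $Z\ne\emptyset$, and $h_\alpha(0+)=0$ by (1.3). Set $q=1/(2\kappa)$ and

$$
t_n=\tfrac12\sup\{t\in(0,1]:h_\alpha(t)<q^n\}.
$$

Then $t_n\downarrow0$ and $h_\alpha(t_n)<q^n$. By (1.3),

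$$
2\sum_{n\ge0}t_n=\int_0^1\#\{n\ge0:h_\alpha(t)<q^n\}\,dt=\infty.
$$

Fix $n_0<N$, with $n_0$ large. We define sets $A_n\subset O_n$ for $n=N,N-1,\dots,n_0$, starting from $O_{N+1}=\emptyset$. The family defining $A_n$ consists of a cover of $\{\alpha_*\le t_n\}$ of size at most $q^n$, together with the cover of $O_{n+1}$ from Lemma 3.1. Discs meeting neither set are discarded. Then $O_n$ is the set that the lemma associates with $A_n$.

The sizes satisfy $\Sigma_n\le q^n+\kappa\Sigma_{n+1}$, so $\Sigma_n\le2q^n$ by induction. Consequently $|O_n|\le Cq^{2n_0}$, and $O_n$ lies within distance $\sum_{k\ge n}(2+\kappa)\Sigma_k\le Cq^{n_0}$ of $\{\alpha_*\le t_{n_0}\}$. Thus $\overline{O_n}\subset\Omega$ for large $n_0$, whatever the value of $N$.

The sets $O_n\setminus A_n$ are pairwise disjoint, and $\alpha_*>t_n$ on $\Omega\setminus A_n$. Therefore $\mu(\Omega\setminus A_n)<\infty$ and

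$$
\sum_{n=n_0}^Nt_n\,\mu(O_n\setminus A_n)\le\int_U\alpha_*\,d\mu\le J.
$$

For $N$ large enough, some $n\in[n_0,N]$ has $\mu(O_n\setminus A_n)\le1/n_0$. For the corresponding extension, (2.1) gives

$$
\int\tilde uv\,dx\le J_\alpha(\tilde u,\tilde w;\Omega)\le J+C\|\alpha\|_\infty/n_0 .
$$

Moreover $\tilde u\to u$ in $L^2$ as $n_0\to\infty$. This proves (3.1).

By Steps 1 and 2, the convex sets $C_\alpha^\circ$ and $K_\alpha$ have the same support function. Assertions 1 and 2 follow.

*Step 3: stability.* Let $\beta^j\to\alpha$ uniformly, and put $v_j=\Pi_{\overline{C_{\beta^j}}}f$. If $v\in C_\alpha^\circ$ and $0<\theta<1$, then $\theta v\in C_{\beta^j}$ for large $j$. By assertion 1, $\limsup\|f-v_j\|\le\operatorname{dist}(f,K_\alpha)$. By (2.2), all weak limit points of $(v_j)$ lie in $K_\alpha$. Hence $v_j\to\Pi_{K_\alpha}f$ strongly. ∎

## 4. Counterexamples with a single zero

### 4.1. The statements

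For a weight $\alpha$, a datum $f$ and $\varepsilon\in(0,\frac14]$, we consider two defects.

* **(G)** *Gap:* $D_\alpha(f)>0$ and $\mathrm{TGV}_\alpha^2(f)\le\varepsilon D_\alpha(f)$.
* **(I)** *Instability:* $u_\beta$ has no limit in $L^2(\Omega)$ as $\beta\to\alpha$ uniformly through positive weights.

For smooth $f$, (G) and (2.1) give

$$
P_\alpha(f)\le\mathrm{TGV}^2_\alpha(f)\le\varepsilon D_\alpha(f)\le\varepsilon\sup_{v\in K_\alpha}\int fv\,dx\le\varepsilon\inf_{w\in\mathrm{BD}(\Omega)}J_\alpha(f,w;\Omega).
$$

So the conclusions of Propositions 2.1, 2.2 and 3.1 in [12] all fail by a factor of at least $1/\varepsilon$. This remains true if (1.1) is posed over $\mathrm{BV}(\Omega)$. By (2.3) and (2.4), the image recovered from the predual problem is not $u_\alpha$.

**Theorem 4.1.** *Let $h:(0,1]\to(0,\infty)$ be nondecreasing with $\int_0^1\log^+(1/h(t))\,dt<\infty$. Let $x_0\in\Omega$ and $\varepsilon\in(0,\frac14]$. There are $f\in C_c^\infty(\Omega)$ and a weight $\alpha$ satisfying* (G) *and* (I)*, such that $\alpha_1$ is a positive constant, $Z=\{x_0\}$, and*

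$$
\{\alpha_*\le t\}\subset\overline B(x_0,h(t))\qquad\text{for all }t\in(0,1].
$$

*In particular $h_\alpha\le h$.*

**Theorem 4.2.** *Let $k\in\mathbb N\cup\{\infty\}$ and $\varepsilon\in(0,\frac14]$. Let $x_0$ be a point of $\Omega$, or a point of $\partial\Omega$ lying on the boundary of an open disc contained in $\Omega$. There are $f\in C_c^\infty(\Omega)$ and a weight with $\alpha_0=\alpha_1\in C^k(\overline\Omega)$ and $Z=\{x_0\}$ such that:*

1. (I) *holds, even when $\beta\to\alpha$ is required in $C^k(\overline\Omega)$;*
2. (G) *holds if $k<\infty$ or $x_0\in\partial\Omega$.*

Every $\Omega$ has boundary points of this kind, namely the nearest boundary points to any interior point.

Let $Q$ be the open first quadrant and

$$
\Gamma=\{x:\ x_1+2x_2\ge0,\ 2x_1+x_2\ge0\}.
$$

On $\Gamma$ we have $x_1+x_2\ge|x|/\sqrt5$. After a rigid change of coordinates we may thus assume that $x_0=0$ and $\Gamma\cap\overline B_{r_0}\subset\Omega\cup\{0\}$ for some $r_0\le1$, where $B_r=B(0,r)$. Fix $\xi\in C_c^\infty(B_2)$ with $0\le\xi\le1$ and $\xi=1$ on $B_1$, and put $\xi_r=\xi(\cdot/r)$.

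Both theorems are obtained from the following criterion.

**Lemma 4.3.** *Let $Z=\{0\}$ and $\alpha_0(0)=0$. Suppose that $v\in K_\alpha$, $g\in C_c^\infty(\Omega\setminus\{0\})$, and a locally Lipschitz field $w$ on $\mathbb R^2\setminus\{0\}$ satisfy*

$$
\int gv\,dx=1,\qquad J_\alpha(g,w;\Omega\setminus\{0\})\le\varepsilon/2.
$$

*Then* (I) *holds for $f=\|v\|^2g$. It holds with $C^k$ convergence if $\alpha\in C^k$ and all derivatives of $\alpha_0$ of order at most $k$ vanish at $0$. Furthermore,* (G) *holds provided that*

$$
\lim_{r\to0}\frac1r\int_{B_r}|w||\phi|\,dx=0\quad\text{for every admissible }\phi\in C_c^\infty(\Omega,\mathcal S^{2\times2}).\tag{4.1}
$$

*Proof.* Testing (2.4) with $v$ gives $D_\alpha(f)\ge\frac12\|v\|^2$. For the same reason,

$$
P_{\alpha+1/j}(f)=D_{\alpha+1/j}(f)\ge\tfrac12\|v\|^2.
$$

Let $\eta_j=1-\xi_{2^{-j}}$, with $j$ so large that $g=0$ on $B_{2^{1-j}}$. The field $\eta_{j+1}w$ is Lipschitz on $\Omega$ and equals $w$ where $\eta_j\ne0$. Also $|\nabla g-\eta_{j+1}w|\le|\nabla g-w|$. For sufficiently small $\delta_j\in(0,1/j)$, the positive weight

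$$
\beta^j=(\eta_j\alpha_0+\delta_j,\ \alpha_1+\delta_j)
$$

therefore satisfies $J_{\beta^j}(g,\eta_{j+1}w;\Omega)\le\varepsilon$. Hence $P_{\beta^j}(f)\le\mathrm{TGV}^2_{\beta^j}(f)\le\frac14\|v\|^2$, and (2.3) yields

$$
\|u_{\beta^j}\|^2\ge\|u_{\alpha+1/j}\|^2+\tfrac12\|v\|^2.
$$

Both sequences of weights tend to $\alpha$ uniformly. Under the additional assumption they do so in $C^k$, by Taylor's formula. This proves (I).

For a smooth admissible $\phi$, integration by parts gives

$$
\int g\operatorname{div}^2\phi=-\int\eta_j(\nabla g-w)\cdot\operatorname{div}\phi+\int\eta_j\,\phi:\mathcal Ew+\int\phi:(w\otimes\nabla\eta_j).
$$

The first two terms add up to at most $\varepsilon/2$, and the third tends to zero by (4.1). Thus $\mathrm{TGV}_\alpha^2(f)\le\frac\varepsilon2\|v\|^2\le\varepsilon D_\alpha(f)$. ∎

### 4.2. An infinite truss

We work in $\mathbb R^2$ and rescale into $\Omega$ at the end. The construction depends on a positive sequence $(s_n)_{n\ge-1}$ with $s_{-1}=s_0=1$ and

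$$
\theta_n:=\frac{s_{n+1}}{s_n}\le\frac12\quad(n\ge0),\qquad a_n:=2^ns_{n-1}\to0,\qquad \sum_{n\ge1}2^{-n}\frac{s_{n-1}}{s_{n+1}}<\infty.\tag{4.2}
$$

It also depends on a radius $R\ge6$ and an integer $j_0\ge1$. Constants $C$ may depend on the sequence and on $r_0$, but not on $n$, $R$ or $j_0$. Constants $C_R$ may also depend on $R$.

Let $e_n=(1,0)$ for even $n$ and $e_n=(0,1)$ for odd $n$. Define forces, velocities and nodes by

$$
F_n=s_ne_n+s_{n+1}e_{n+1},\qquad w_n=\frac{e_n}{s_n},\qquad z_n=\sum_{i\ge n}2^{-i}(e_i+\theta_ie_{i+1}).
$$

Then $z_n-z_{n+1}$ is a positive multiple of $F_n$, and

$$
F_n\cdot w_n=F_n\cdot w_{n+1}=1.\tag{4.3}
$$

Write $z_n=2^{-n}(X_ne_n+Y_ne_{n+1})$, so that $X_n=1+Y_{n+1}/2$ and $Y_n=\theta_n+X_{n+1}/2$. These recursions and comparison with $\theta_n\equiv\frac12$ give

$$
1\le X_n\le\tfrac53,\qquad \tfrac12\le Y_n\le\tfrac43,\qquad Y_n-\theta_nX_n=\tfrac12(X_{n+1}-\theta_nY_{n+1})\ge\tfrac16.\tag{4.4}
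$$

For $n\ge1$ put $y_n=2^{-n}X_n(e_n-\frac14e_{n+1})$ and $T_n=s_{n-1}-s_{n+1}$. The truss has four *bars of generation $n$*:

| Bar $\ell$ | Position | Tension $T_\ell$ |
|---|---|---|
| link | segment $[z_n,z_{n+1}]$ | $\lvert F_n\rvert$ |
| tie | segment $[z_n,y_n]$, of direction $-e_{n+1}$ | $T_n$ |
| first anchor | ray from $y_n$ of direction $2e_n-e_{n+1}$ | $\sqrt5\,T_n$ |
| second anchor | ray from $y_n$ of direction $e_n$ | $-2T_n$ |

Generation $0$ consists of one link $\ell_0$, the ray from $z_1$ through $z_0$, with tension $|F_0|$. All bars lie in $\Gamma$. The forces balance at $z_n$ and at $y_n$, because

$$
F_{n-1}-F_n-T_ne_{n+1}=0,\qquad T_ne_{n+1}+T_n(2e_n-e_{n+1})-2T_ne_n=0.\tag{4.5}
$$

From now on $n$ denotes the generation of the bar $\ell$ under discussion. Let $\tau$ be its unit tangent, pointing away from the first endpoint listed above. Choose the unit normal $\nu$ so that $x\cdot\nu=d_\ell\ge0$ on $\ell$. By (4.4),

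$$
2^{-n}/7\le d_\ell\le3\cdot2^{-n}.\tag{4.6}
$$

The *tube* $N_\ell$ is the open $0.03\cdot2^{-n}$-neighbourhood of $\ell$.

**Lemma 4.4.**

1. *Two tubes of links or ties meet only if the bars share an endpoint $z_n$. They then meet only inside $B(z_n,2^{-n}/4)$.*
2. *Tubes of links lie in $Q$, and tubes of anchors miss $\overline Q$. Tubes of links and ties of generation $n\ge1$ lie in $B_{2^{2-n}}$.*
3. *All tubes lie in $\{x_1+x_2>0\}$, and they have bounded overlap.*

*Proof.* Order $\mathbb R^2$ componentwise. Links and ties of generation at least $i\ge1$ lie in $\{x\le z_i\}$. Link $n$ lies in $\{x\ge z_{n+1}\}$, and tie $n$ lies on the line $x\cdot e_n=z_n\cdot e_n$. So two such bars without a common endpoint are at least $2^{-n-1}$ apart, where $n$ is the smaller generation.

In the basis $(e_n,e_{n+1})$, the three bars at $z_n$ leave in the directions $(\theta_{n-1},1)$, $-(1,\theta_n)$ and $(0,-1)$. These form angles of at least $60^\circ$. A point in two of their tubes is therefore within $0.12\cdot2^{-n}$ of $z_n$. This proves assertion 1.

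Assertion 2 follows from (4.4). On each bar $x_1+x_2\ge2^{-n}/(7\sqrt5)$ by (4.6), which gives the first part of assertion 3. Finally, anchors have only four directions. The tube of an anchor lies at distance between $2^{-n}/10$ and $4\cdot2^{-n}$ from the parallel line through $0$. Together with assertion 1, this gives bounded overlap. ∎

### 4.3. The dual field

We represent the truss by the matrix-valued measure $\sum_\ell T_\ell\,\tau\otimes\tau\,\mathcal H^1|_\ell$, as in [1]. It is locally finite, since $|T_\ell|\le Cs_{n-1}$. By (4.5), the sum over the generations up to $N$ has divergence $F_N\delta_{z_{N+1}}$, which tends to zero. Thus the measure is divergence-free in all of $\mathbb R^2$. The same holds if every bar $\ell$ is replaced by $\lambda\ell$, for a fixed $\lambda>0$.

We average these dilates over a Cantor set of positive measure. Let $\Lambda\subset[1,1+10^{-3}]$ be an affine copy of the Smith–Volterra–Cantor set. For each $j\ge1$ it is covered by $2^j$ closed intervals of length at most $10^{-3}2^{-j}$, with mutual distances at least $10^{-3}4^{-j}$. The average over $\lambda\in\Lambda$ is the divergence-free function

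$$
p^\infty=\sum_\ell\frac{T_\ell}{|\Lambda|\,d_\ell}\;\tau\otimes\tau\;\mathbf 1_{\Lambda\ell},\qquad \Lambda\ell:=\{\lambda x:\lambda\in\Lambda,\ x\in\ell\}.
$$

The set $\Lambda\ell$ lies within $0.003\cdot2^{-n}$ of $\ell$. For rays this holds because $\lambda\ell$ is a translate of $\ell$. By (4.6), the term belonging to $\ell$ is bounded by $Ca_n$.

Set $p=\xi_Rp^\infty$. Then

$$
\operatorname{div}p=p^\infty\nabla\xi_R,\qquad \operatorname{div}^2p=p^\infty:\nabla^2\xi_R\in L^\infty.\tag{4.7}
$$

### 4.4. The primal pair

We move each node $z_n$ with velocity $w_n$ and keep the anchors at rest. By (4.3), this stretches no bar. The gaps in $\Lambda$ split each thickened bar into thin fibres, which bend at very small cost.

For a bar $\ell$ put $j=n+j_0$ and $\rho_n=10^{-5}2^{-n}4^{-j}$. By (4.6), the $3\rho_n$-neighbourhood of $d_\ell\Lambda$ is covered by $2^j$ disjoint closed intervals of length at most $2^{-n-j}$. Define a Lipschitz function $\sigma$ as follows. On each interval it is the distance from the left endpoint. It is affine on the gaps between the intervals, and constant on the two remaining half-lines. Then

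$$
0\le\sigma\le2^{-n-j},\qquad \int_{\mathbb R}|\sigma'|\le2^{1-n},\qquad \sigma'=1\text{ within }3\rho_n\text{ of }d_\ell\Lambda.\tag{4.8}
$$

Let $\ell$ be a link or tie with $n\ge1$. Define $\omega\in\mathbb R$ by $\omega\nu=w_{n+1}-w_n$ for a link, and by $\omega\nu=-w_n$ for a tie. This is possible by (4.3) and because $e_n\perp e_{n+1}$. We have $|\omega|\le2/s_{n+1}$.

Fix a smooth $\vartheta$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$, and put $\vartheta_n(t)=\vartheta(2^nt)$. In the coordinates $t=(x-z_n)\cdot\tau$ and $r=x\cdot\nu$, define on $N_\ell$

$$
W=w_n+\omega\big(\vartheta_n(t)\,\nu-\vartheta_n'(t)\,\sigma(r)\,\tau\big).
$$

On each fibre this is the Euler–Bernoulli displacement of a bent beam. With $\odot$ the symmetric tensor product,

$$
\mathcal EW=\omega\big(\vartheta_n'(t)(1-\sigma'(r))\,\tau\odot\nu-\vartheta_n''(t)\,\sigma(r)\,\tau\otimes\tau\big).\tag{4.9}
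$$

On $N_{\ell_0}$ put $W=w_1$. In $B(z_n,2^{-n}/4)$ the formulas for all three bars at $z_n$ give $w_n$. So the definitions are consistent, by Lemma 4.4.

Let

$$
\zeta=\max_\ell\ \min\big\{1,\ (2-100\cdot2^n\operatorname{dist}(\cdot,\ell))^+\big\},
$$

the maximum being over links and ties. Extended by zero, $\zeta W$ is locally Lipschitz on $\mathbb R^2\setminus\{0\}$. It vanishes outside $Q$, since on a tie $W=0$ for $t\ge2^{-n-1}$, and $Y_n\ge\frac12$.

Choose $g_0\in C^\infty(\mathbb R^2)$, supported in $Q\setminus\overline B_2$, with $g_0(x)=w_1\cdot x$ near $\overline{N_{\ell_0}}\setminus B_3$. Set

$$
g=\xi_{4R}\,g_0,\qquad w=\xi_3\,\zeta W+(1-\xi_3)\nabla g.
$$

On the support of $\nabla\xi_R$, the gradient $\nabla g$ equals $w_1$ on $\Lambda\ell_0$ and vanishes on every other $\Lambda\ell$. Along each ray $\lambda\ell_0$, the function $\xi_R$ goes from $1$ to $0$. Hence (4.7) and (4.3) give

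$$
\int g\operatorname{div}^2p\,dx=-\int\nabla g\cdot p^\infty\nabla\xi_R\,dx=F_0\cdot w_1=1.\tag{4.10}
$$

The tube of a link or tie with $n\ge1$ has area at most $C4^{-n}$. On it $g=0$, $w=\zeta W$ and $|\nabla\zeta|\le C2^n$. So (4.8) and (4.9) yield

$$
\sup_{N_\ell}|w|\le\frac C{s_{n+1}},\qquad \int_{N_\ell}|\mathcal Ew|\,dx\le\frac{C2^{-n}}{s_{n+1}}.\tag{4.11}
$$

Outside these tubes, $|\nabla g-w|\le C\mathbf 1_{B_6}$ and $|\mathcal Ew|\le C_R\mathbf 1_{B_{8R}}$. For every nondecreasing $m:[0,\infty)\to[0,1]$, it follows that

$$
\begin{aligned}
\int m(|x|)\,|\nabla g-w|\,dx&\le C+C\sum_{n\ge1}m(2^{2-n})\frac{4^{-n}}{s_{n+1}},\\
\int m(|x|)\,|\mathcal Ew|\,dx&\le C_R+C\sum_{n\ge1}m(2^{2-n})\frac{2^{-n}}{s_{n+1}}.
\end{aligned}\tag{4.12}
$$

### 4.5. The weight

For each bar, mollify the indicator function of the $\rho_n$-neighbourhood of $\Lambda\ell$ at scale $\rho_n$. The result $\chi_\ell$ equals $1$ on $\Lambda\ell$ and is supported within $2\rho_n$ of $\Lambda\ell$. Its derivatives of order $k$ are bounded by $C_{k,j_0}8^{kn}$. Put

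$$
L=8R/r_0,\qquad b=C_0\,\xi_{2R}\sum_\ell a_n\chi_\ell.
$$

By (4.7), we can fix $C_0$, independently of $R$ and $j_0$, so that

$$
|p|\le b,\qquad |\operatorname{div}p|\le b/L.\tag{4.13}
$$

The series converges uniformly, by bounded overlap and because $a_n\to0$. Hence $b$ is continuous, $b\le C$, and $b=0$ on $\{x_1+x_2\le0\}$. If $\sum_n8^{kn}a_n<\infty$, then $b\in C^k$, and its derivatives of order at most $k$ vanish at $0$.

The decisive estimates are

$$
\int b\,|\mathcal Ew|\,dx\le C2^{-j_0},\qquad \int b\,|\nabla g-w|\,dx\le C.\tag{4.14}
$$

To prove them, consider the bars one at a time. Anchors contribute nothing, because $g$ and $w$ vanish on their tubes. Near $\operatorname{supp}\chi_{\ell_0}\cap B_{4R}$ we have $w=w_1$. So $\ell_0$ contributes $0$ to the first integral and at most $C$ to the second.

For any other bar, $\zeta=1$ and $\sigma'=1$ near $\operatorname{supp}\chi_\ell$. Only the last term of (4.9) survives there, and

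$$
\int a_n\chi_\ell|\mathcal Ew|\,dx\le C\,2^ns_{n-1}\cdot4^{-n}\cdot\frac{4^n\,2^{-n-j}}{s_{n+1}}=C2^{-j_0}\,2^{-n}\frac{s_{n-1}}{s_{n+1}}.
$$

Likewise, (4.11) gives $\int a_n\chi_\ell|w|\,dx\le C2^{-n}s_{n-1}/s_{n+1}$. Summation and (4.2) prove (4.14).

It remains to rescale. Given continuous functions $A_0,A_1\ge b$ and a number $c>0$, set

$$
\alpha_i(x)=cA_i(Lx),\qquad \hat p(x)=c\,p(Lx),\qquad \hat g(x)=\frac{g(Lx)}c,\qquad \hat w(x)=\frac{L\,w(Lx)}c.
$$

The field $\hat p$ is supported in $\Gamma\cap B_{r_0/4}$. Translating it in the direction $(1,1)$ and mollifying shows that $\hat p\in H_0(\operatorname{div}^2;\Omega)$. It is admissible by (4.13). Also $\hat g\in C_c^\infty(\Omega\setminus\{0\})$, and $\int\hat g\operatorname{div}^2\hat p\,dx=1$ by (4.10). Finally,

$$
J_\alpha(\hat g,\hat w;\Omega\setminus\{0\})\le\frac1L\int A_1|\nabla g-w|\,dx+\int A_0|\mathcal Ew|\,dx.\tag{4.15}
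$$

We will apply Lemma 4.3 to $v=\operatorname{div}^2\hat p$, $\hat g$ and $\hat w$.

### 4.6. Proofs of the theorems

*Proof of Theorem 4.1.* Let $m_0(r)=\sup(\{0\}\cup\{t\in(0,1]:h(t)<r\})$. By Fubini's theorem,

$$
\int_0^1m_0(r)\frac{dr}r=\int_0^1\log^+\frac1{h(t)}\,dt<\infty.
$$

Put $m(r)=\frac12\min(r,1)+\frac12\int_1^2m_0(\lambda r)\,d\lambda$. This function is continuous and nondecreasing, with values in $[0,1]$. It satisfies $m(0)=0$, and $2m>m_0$ on $(0,\infty)$. The positive numbers $m_n=m(2^{2-n})$ are summable.

Define

$$
\pi_n=\Big(\sum_{i\ge n}m_i\Big/\sum_{i\ge0}m_i\Big)^{1/2},\qquad q_0=1,\qquad q_{n+1}=\max\big(\pi_{n+1},\tfrac34q_n\big).
$$

Then $\frac34q_n\le q_{n+1}\le q_n$ and $q_n\to0$. Since $m_n/q_n\le m_n/\pi_n\le C(\pi_n-\pi_{n+1})$, we also have $\sum m_n/q_n<\infty$. Thus $s_n=2^{-n}q_n$ satisfies (4.2), and

$$
\sum_n\frac{4^{-n}}{s_{n+1}}\le C\sum_n\Big(\frac23\Big)^n<\infty,\qquad \sum_nm_n\frac{2^{-n}}{s_{n+1}}<\infty.
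$$

In particular $\int|\nabla g-w|\,dx\le C$, by (4.12) with the constant function $1$.

For $\gamma\in(0,1]$ take

$$
A_0=b+\gamma\, m(|\cdot|),\qquad A_1=1+\|b\|_\infty,\qquad c=2/\gamma.
$$

By (4.12) and (4.14), the right side of (4.15) is at most

$$
C/L+C2^{-j_0}+\gamma C_R.\tag{4.16}
$$

Choose $R$ and $j_0$ large, and then $\gamma$ small, so that this is at most $\varepsilon/2$.

A smooth admissible $\phi$ vanishes at $0$, so $|\phi(x)|\le C_\phi|x|$. Since $\hat w\in L^1$, condition (4.1) holds. Lemma 4.3 now gives (G) and (I).

Lastly, $\alpha_1\ge2$, and $\alpha_0(x)\ge2m(L|x|)>m_0(|x|)$ for $x\ne0$. If $x\neq0$ and $\alpha_*(x)\le t\le1$, then $m_0(|x|)<t$. Hence $|x|\le h(t)$. ∎

*Proof of Theorem 4.2.* For $n\ge0$ let $s_n=8^{-(k+1)n}$ if $k<\infty$, and $s_n=1/(n+1)!$ if $k=\infty$. Then (4.2) holds, and $\sum_n8^{in}a_n<\infty$ for every integer $i\le k$. Take

$$
m(r)=e^{-1/r},\qquad A_0=A_1=b+\gamma\, m(|\cdot|),\qquad c=1.
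$$

The resulting weight is of class $C^k$ and vanishes only at $0$. Its derivatives of order at most $k$ vanish there too. Both series in (4.12) converge, so (4.15) is again bounded by (4.16). We choose the parameters as before, and Lemma 4.3 gives assertion 1.

It remains to check (4.1). If $0\in\partial\Omega$, every test field vanishes near $0$, and (4.1) is immediate. Suppose that $0\in\Omega$ and $k<\infty$. A smooth admissible $\phi$ satisfies $|\phi(x)|\le e^{-1/(L|x|)}$ where $x_1+x_2\le0$. Its Taylor series at $0$ therefore vanishes, and $|\phi(x)|=O(|x|^N)$ for every $N$. On the other hand, $|\hat w(x)|=O(|x|^{-3(k+1)})$ by (4.11) and Lemma 4.4. This proves (4.1). ∎

**Remark 4.5.** There is no such example for TV. Let $a\in C(\overline\Omega)$ be nonnegative and vanish only at $0$. For $u\in L^2(\Omega)$, let $S$ be the supremum of $\int u\operatorname{div}\psi$ over $\psi\in C_c^\infty(\Omega\setminus\{0\},\mathbb R^2)$ with $|\psi|\le a$. If $S<\infty$, then $S=\int_{\Omega\setminus\{0\}}a\,d|Du|$.

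Let $u^N$ be the truncation of $u$ at height $N$, and let $\eta_j=1-\xi_{2^{-j}}$. Then $\eta_ju^N\in\mathrm{BV}(\Omega)$. For $q\in H_0(\operatorname{div};\Omega)$ with $|q|\le a$, the first-order analogue of (2.1), see [10, Section 4], gives

$$
\int\eta_ju^N\operatorname{div}q\,dx\le S+N\|a\|_\infty\|\nabla\eta_j\|_{L^1}.
$$

Letting $j\to\infty$ and then $N\to\infty$ yields $\int u\operatorname{div}q\,dx\le S$. Density and stability follow as in Theorem 3.2.

## 5. Conclusion

In the plane, for continuous weights that are positive on the boundary, the lower bound in the dualization of weighted TGV can be replaced by (1.3). No weaker bound on $h_\alpha$ suffices, even when $\alpha_1$ is constant. For bilevel schemes, a smoothness penalty on the weights cannot take over the role of the lower box constraint, since the solution map need not extend continuously even in the $C^\infty$ topology.

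The sharpness concerns conditions on $h_\alpha$, and we do not characterize the individual weights for which dualization holds. We have not treated higher dimensions. We also leave open whether a $C^\infty$ weight whose only zero is interior can produce a duality gap in addition to instability.

## Appendix A. Proof of Lemma 3.1

We first prove a Poincaré inequality for the pair $(u,w)$ on a disc with holes. The use of segments avoiding an exceptional set follows Chambolle, Conti and Francfort [5]. Related replacement results for fields with small jump sets are in [4, 7].

A *rigid motion* is an affine field with skew-symmetric gradient. We will use that an affine function $\psi$ on a disc $B$ of radius $\rho$ satisfies

$$
\sup_B|\psi|\le C_c\,\rho^{-2}\int_S|\psi|\,dx\qquad\text{whenever }S\subset B,\ |S|\ge c\rho^2.\tag{A.1}
$$

**Lemma A.1.** *There are absolute constants $\eta\in(0,1)$ and $C$ with the following property. Let $B$ be an open disc of radius $\rho\le1$, and let $A$ be the union of a family of size $\Sigma\le\eta\rho$. Let $u\in\mathrm{BV}_{\rm loc}(B\setminus A)$ and $w\in\mathrm{BD}_{\rm loc}(B\setminus A)$, with $M=\mu(B\setminus A)<\infty$. Then there are a measurable set $G\subset B\setminus A$, a rigid motion $r$ and an affine function $a$ such that*

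$$
|B\setminus G|\le C\Sigma\rho,\qquad \int_G(|w-r|+|u-a|)\,dx\le C\rho M,\qquad \sup_B|r-\nabla a|\le CM/\rho^2.
$$

*Proof.* Let $\mathbb E$ denote the mean over $x,y\in B$. If the segment $[x,y]$ meets $A$, put $N(x,y)=1$ and $H(x,y)=0$. Otherwise put $N(x,y)=0$ and

$$
H(x,y)=\rho^{-1}|(w(y)-w(x))\cdot(y-x)|+|u(y)-u(x)-w(x)\cdot(y-x)|.
$$

Seen from $x$, a disc with centre $z$ and radius $s$ subtends an angle of at most $Cs/|x-z|$. Averaging over $x$ and summing over the discs gives $\mathbb EN\le C\Sigma/\rho$.

For smooth $u,w$ and $N(x,y)=0$, integration along the segment gives

$$
H(x,y)\le4\int_{[x,y]}(|\nabla u-w|+|\mathcal Ew|)\,d\mathcal H^1.
$$

For each $t\in[0,1]$, the point $tx+(1-t)y$ has probability density at most $4/|B|$. Hence $\mathbb EH\le CM/\rho$. Mollification and Fatou's lemma extend this bound to general $u,w$.

Fix three discs of radius $\rho/10$ whose centres form an equilateral triangle at distance $\rho/2$ from the centre of $B$. If $\eta$ is small, Markov's inequality provides points $x_0,x_1,x_2$, one in each disc, such that for $i\ne j$

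$$
N(x_i,x_j)=0,\qquad H(x_i,x_j)+\mathbb E_yH(x_i,y)\le CM/\rho,\qquad \mathbb E_yN(x_i,y)\le C\Sigma/\rho.
$$

Let $G=\{y\in B:N(x_i,y)=0\text{ for all }i\}$. Then $|B\setminus G|\le C\Sigma\rho\le|B|/2$.

The triangle $x_0x_1x_2$ is uniformly nondegenerate, hence infinitesimally rigid with a uniform constant. So some rigid motion $r$ satisfies $|w(x_i)-r(x_i)|\le CM/\rho$ for all $i$. For $y\in G$, the identity $(r(y)-r(x_i))\cdot(y-x_i)=0$ gives

$$
|(w(y)-r(y))\cdot(y-x_i)|\le\rho H(x_i,y)+CM.
$$

Taking differences in $i$, we obtain $|w(y)-r(y)|\le C\sum_iH(x_i,y)+CM/\rho$. Integration over $G$ proves the bound for $w$.

Put $a_i(y)=u(x_i)+w(x_i)\cdot(y-x_i)$ and $a=a_0$. Then $\int_G|u-a_i|\,dx\le C\rho M$ for each $i$. By (A.1), $\sup_B|a_i-a|\le CM/\rho$, so $|w(x_i)-\nabla a|\le CM/\rho^2$. Since $\rho\le1$, the affine field $r-\nabla a$ is bounded by $CM/\rho^2$ at the three vertices. It is therefore bounded by $CM/\rho^2$ on $B$. ∎

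*Proof of Lemma 3.1.* Call the discs of the family *holes*, and fix a small absolute constant $\lambda\le\eta/20$. An open disc of radius $\rho$ is *heavy* if the holes contained in it have size greater than $\lambda\rho$. Let $O$ be the union of the heavy discs.

The double of a hole is heavy, so $A\subset O$. Each heavy disc contains a hole and has radius less than $\Sigma/\lambda$. Disjoint heavy discs contain different holes. By Vitali's covering lemma, $O$ is thus covered by a finite family of size at most $5\Sigma/\lambda$. We take $\kappa=5/\lambda$.

Choose a Whitney family $B_k=B(x_k,\rho_k)$ with $\rho_k=\operatorname{dist}(x_k,\mathbb R^2\setminus O)/10\le1$. It is locally finite in $O$ and has bounded overlap. It carries a partition of unity $\varphi_k\in C_c^\infty(\frac12B_k)$ on $O$, with $|\nabla\varphi_k|\le C/\rho_k$.

A hole meeting $B_k$ has radius less than $\rho_k$. Otherwise its twentyfold dilate would be heavy and contain $18B_k$, which is not a subset of $O$. So all holes meeting $B_k$ lie in $20B_k$. This disc is not heavy, and therefore those holes have size at most $20\lambda\rho_k$. Lemma A.1 provides $G_k$, $r_k$ and $a_k$, with $M_k=\mu(B_k\setminus A)$. Note that $\sum_kM_k\le C\mu(O\setminus A)$.

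Write $l\sim k$ if $\frac12B_l$ meets $\frac12B_k$. Such discs have comparable radii, and $|G_k\cap G_l|\ge c\rho_k^2$ if $\lambda$ is small enough. By (A.1),

$$
\sup_{B_k}(|r_l-r_k|+|a_l-a_k|)\le C(M_k+M_l)/\rho_k.
$$

Define $\tilde u=\sum_l\varphi_la_l$ and $\tilde w=\sum_l\varphi_lr_l$ on $O$, and $(\tilde u,\tilde w)=(u,w)$ elsewhere. On $\frac12B_k$ we have

$$
\mathcal E\tilde w=\sum_{l\sim k}\nabla\varphi_l\odot(r_l-r_k),\qquad \nabla\tilde u-\tilde w=\sum_{l\sim k}\big((a_l-a_k)\nabla\varphi_l+\varphi_l(\nabla a_l-r_l)\big).
$$

Both expressions are bounded by $C\rho_k^{-2}\sum_{l\sim k}M_l$. Integration and summation give $\tilde\mu(O)\le C\mu(O\setminus A)$. Also, (A.1) gives $\|a_k\|_{L^2(B_k)}\le C\|u\|_{L^2(B_k)}+CM_k$. Squaring and summing proves the $L^2$ bound.

It remains to show that no mass is created on $\partial O$. Only finitely many $B_k$ meet $A$, and their closures form a compact set $F$ with $A\subset F\subset O$. On $\Omega\setminus F$,

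$$
\tilde u=u+{\sum_k}'\varphi_k(a_k-u),\qquad \tilde w=w+{\sum_k}'\varphi_k(r_k-w),
$$

where the sums run over the discs that miss $A$. For these, $G_k=B_k$ up to a null set. Hence the $k$th terms have $\mathrm{BV}$ and $\mathrm{BD}$ norms at most $CM_k$, respectively. The two series converge in these norms, and their derivatives are concentrated on $O$.

Thus $D\tilde u=Du$ and $\mathcal E\tilde w=\mathcal Ew$ on $\Omega\setminus O$. In particular $\tilde\mu(\Omega)<\infty$. By the facts recalled in Section 2, $\tilde w\in\mathrm{BD}(\Omega)$ and $\tilde u\in\mathrm{BV}(\Omega)$. ∎
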